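\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Controlled Kuramoto Model with Vanishing Noise:\\
the Sharp Threshold for a Uniform Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext[1]{MSC: 35Q93, 35Q84, 60K35, 92B25.}
\footnotetext[2]{Keywords: Mean field control, vanishing diffusion, propagation of chaos, relative entropy, Kuramoto model.}

\begin{abstract}
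We study $N$ Kuramoto oscillators with diffusion coefficient $D$ and controls in a fixed ball of $L^\infty(0,T;W^{1,p}(S^1))$, $1<p<\infty$. Chen, Wang and Zhidkova proved the mean-field limit of the associated optimal control problem for $p>2$ and fixed $D$, and their entropy estimate requires $D\gtrsim1/\log N$. We show that the marginals converge uniformly in the controls, and the square roots of the optimal values uniformly in the target, as soon as $D\ge C(\log N)^{-(2p+1)}$. If the phase shift satisfies $\cos\alpha\ne0$, both statements fail for $D\le c(\log N)^{-(2p+1)}$, for every initial density in $H^1$. Under the same condition on $\alpha$, and for a small terminal weight, we also construct an initial density and a bounded target, independent of $N$, for which the two optimal values stay apart when $D\le(\log N)^{-(4p+10)}$. The upper bound is a multiscale relative entropy estimate. The lower bounds use controls that repeatedly double the sampling error of the initial data.
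\end{abstract}

\section{Introduction}

Coupled oscillators, from pacemaker cells to the generators of a power grid, tend to lock their phases. The standard description of this effect is the model of Kuramoto \cite{Ku}, see \cite{Ac} for a survey. A large population is usually replaced by its density, and controls are designed for the resulting mean-field PDE. Such a control is useful only if the finite population follows the density. For Lipschitz controls this holds in Wasserstein distance, uniformly in the noise, by the classical coupling argument \cite{Sz}. For Sobolev controls the known proofs rely on the noise, and we ask how much of it is needed.

We consider the control problem of Sinigaglia, Braghin and Berman \cite{SBB}, in the setting of Chen, Wang and Zhidkova \cite{CWZ}. On $S^1=\mathbb{R}/2\pi\mathbb{Z}$, the particle system and the mean-field PDE are
\begin{align}
&d\theta_i=\big(u_1+u_2\,w[\mu^N_t]\big)(t,\theta_i)\,dt+\sqrt{2D}\,dW_i,
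\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{\theta_j(t)},\label{sde}\\
&\partial_tq-D\partial_\theta^2q+\partial_\theta\big(q(u_1+u_2\,w[q])\big)=0,\qquad q(0)=q_0,\label{pde}
\end{align}
where
\begin{itemize}
\item $w[\mu](\theta)=\int_{S^1}\sin(\theta'-\theta-\alpha)\,\mu(d\theta')$, with a phase shift $\alpha$;
\item the initial phases $\theta_i^0$, with density $q_0$, and the Brownian motions $W_i$ are all independent;
\item the control $u=(u_1,u_2)$ belongs to $\U^2$, where
\[
\U=\big\{f\in L^\infty(0,T;W^{1,p}(S^1)):\ \|f(t)\|_{L^p}+\|\partial_\theta f(t)\|_{L^p}\le M\text{ for a.e. }t\big\}.
\]
\end{itemize}
The Sobolev exponent is called $q$ in \cite{CWZ}, where it exceeds $2$. We allow $1<p<\infty$. The controls are bounded, so both equations are well posed for $D>0$. We write $q[u]$ for the solution of \eqref{pde}. The joint density of \eqref{sde} solves the Liouville equation, and $q^{N;1}[u]$ denotes its first marginal.

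A target is a function $z\in L^2((0,T)\times S^1)$ with a terminal value $z(T)\in L^2(S^1)$. For positive weights $\alpha_r,\alpha_t,\beta_1,\beta_2$ set
\[
\mathcal{J}(f,u)=\frac{\alpha_r}2\int_0^T\|f-z\|_{L^2}^2\,dt+\frac{\alpha_t}2\|f(T)-z(T)\|_{L^2}^2
+\frac12\int_0^T\!\!\int_{S^1}(\beta_1u_1^2+\beta_2u_2^2)\,d\theta\,dt.
\]
The microscopic and the mean-field optimal values are
\[
V_N(D,z)=\inf_{u\in\U^2}\mathcal{J}(q^{N;1}[u],u),\qquad V(D,z)=\inf_{u\in\U^2}\mathcal{J}(q[u],u).
\]

For fixed $D$, it is proved in \cite{CWZ} that microscopic minimizers accumulate at mean-field minimizers, and the proof gives $V_N\to V$. Its key step, \cite[Proposition 3.3]{CWZ}, is the bound $\|q^{N;1}-q\|_{L^\infty(0,T;L^1)}\le C/\sqrt N$. The constant obtained there grows like $\exp(CM^2T/D)$, so the bound is informative only for $D\gtrsim1/\log N$. We show that the correct noise level is
\[
D_*(N)=M\Big(\frac{MT}{\log N}\Big)^{2p+1}.
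\]

\begin{theorem}\label{main}
Fix $1<p<\infty$, $M,T>0$, $\alpha\in\mathbb{R}$, the weights, and a probability density $q_0\in H^1(S^1)$.
\begin{enumerate}
\item[(i)] There is $C_*=C_*(p)$ such that, for all large $N$ and all $D\ge C_*D_*(N)$,
\begin{align*}
\sup_{u\in\U^2}\ \sup_{t\le T}\|q^{N;1}[u](t)-q[u](t)\|_{L^2}&\le N^{-1/3},\\
\sup_z\Big|\sqrt{V_N(D,z)}-\sqrt{V(D,z)}\Big|&\le\sqrt{\alpha_rT+\alpha_t}\;N^{-1/3}.
\end{align*}
\item[(ii)] Let $\cos\alpha\ne0$. There is $c_*>0$, depending only on $p,\alpha,q_0$ and $\min\{MT,1\}$, and there is a smooth function $\varphi$ with the following property. For every sequence $0<D_N\le c_*D_*(N)$ there are controls $u^N\in\U^2$ such that, with $D=D_N$,
\begin{equation}\label{weakfail}
\liminf_{N\to\infty}\int_0^T\!\!\int_{S^1}\varphi\,\big(q[u^N]-q^{N;1}[u^N]\big)\,d\theta\,dt\ge1.
\end{equation}
Moreover, the targets $z_N=q^{N;1}[u^N]$ satisfy
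\[
\sup_NV_N(D_N,z_N)<\infty,\qquad\lim_{N\to\infty}V(D_N,z_N)=\infty.
\]
\end{enumerate}
\end{theorem}

In particular, if $\cos\alpha\ne0$, the best constant in the estimate of \cite{CWZ} that is valid for all $N$ has a logarithm of exact order $D^{-1/(2p+1)}$ as $D\to0$, see Remark \ref{best}. The targets in (ii) depend on $N$ and concentrate as $N$ grows. Our second result shows that even for fixed data the noise cannot, in general, go below a power of $1/\log N$.

\begin{theorem}\label{fixed}
Fix $1<p<\infty$ and $M,T,\alpha_r,\beta_1,\beta_2>0$, and let $\cos\alpha\ne0$. There are a smooth positive probability density $q_0$, a time $t_*\in(0,T)$ and $\delta>0$ with the following property. Let $z(t)=q_0$ for $t\le t_*$ and $z(t)=\frac1{2\pi}$ for $t>t_*$. If $0<\alpha_t\le\delta$ and $0<D_N\le(\log N)^{-(4p+10)}$, then
\[
\limsup_{N\to\infty}V_N(D_N,z)<\liminf_{N\to\infty}V(D_N,z).
\]
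\end{theorem}

For a fixed target, the choice $u=0$ bounds $V$ uniformly in $D$. So for $D_N=(\log N)^{-\kappa}$, the difference $V_N-V$ tends to zero for all fixed data if $\kappa<2p+1$, and it need not do so if $\kappa\ge4p+10$. We do not determine the critical exponent for fixed data, and our lower bounds do not cover $\cos\alpha=0$.

We now explain the exponent and the plan of the paper, taking $M=1$. A force of size $a$ acting for a time $\tau$ shifts a cluster by $a\tau$. In the same time, the noise spreads the cluster to width $\sqrt{D\tau}$. An admissible drift can then magnify this width to about $\tau^p$ within another time $\tau$. The magnified shift exerts on a second cluster a force of order
\[
a\tau\cdot\frac{\tau^p}{\sqrt{D\tau}}=a\Big(\frac{\tau^{2p+1}}D\Big)^{1/2}.
\]
Hence a force can be doubled in a time of order $D^{1/(2p+1)}$, and about $\log N$ doublings make a sampling error of size $N^{-1/2}$ macroscopic. In \textbf{Section 2} we prove that no control amplifies faster. In \textbf{Section 3} we construct one amplification step, in a region where the particle system preserves order. In \textbf{Section 4} two clusters amplify each other in turn, which proves Theorem \ref{main}. In \textbf{Section 5} we use a chain of light clusters, whose total running cost is bounded, to prove Theorem \ref{fixed}.

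The closest earlier works are \cite{CWZ} and its extension to spheres by Jung and Kim \cite{JK}, both at fixed noise. The relative entropy method is that of Jabin and Wang \cite{JW}. We use it on path space through Girsanov's theorem, as in \cite{Ja,La}, and our addition is to split the fluctuation according to the time at which it was created. The vanishing-noise result of \cite{JW} assumes a bounded divergence, which on $S^1$ is a Lipschitz bound. At fixed noise, Lacker \cite{La} obtained the optimal rate in $N$, and Holding \cite{Ho} treated H\"older kernels. Ciampa and Rossi \cite{CR} studied vanishing viscosity for mean-field control at the PDE level. For the uncontrolled Kuramoto model, chaos can fail over unbounded times \cite[Proposition 2.5]{BBJS}, whereas here $T$ is fixed. That a non-Lipschitz drift can turn a small noise into a macroscopic random choice goes back to Bafico and Baldi \cite{BB}. The time scale of that one-particle effect is $D^{1/(2p-1)}$, which is shorter than the collective time scale found here. Alternating damping and amplification is also the principle of Armstrong's super-regenerative receiver \cite{Ar}.

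The substitution $t\mapsto Mt$ replaces $(M,T,D)$ by $(1,MT,D/M)$ and multiplies $\alpha_r,\beta_1,\beta_2$ by constants. \emph{From now on $M=1$.} We regard the phases as real-valued processes with $\theta_i^0\in[-\pi,\pi)$, and functions on $S^1$ as periodic functions.

\section{Mean Field Limit above the Threshold}

In this section $C$ depends only on $p$. We prove the following estimate.

\begin{proposition}\label{upper}
For all $N\ge1$, $D>0$, $u\in\U^2$ and $t\le T$,
\begin{align*}
\|q^{N;1}(t)-q(t)\|_{L^1}^2&\le\frac CN\Big(1+\frac1D\Big)e^{\lambda t},\qquad\lambda=C\big(1+D^{-1/(2p+1)}\big),\\
\|q^{N;1}(t)-q(t)\|_{L^2}^2&\le\frac CN\Big(\|q_0\|_{L^\infty}+\frac1D\Big)\Big(1+\frac1D\Big)e^{\lambda t}.
\end{align*}
\end{proposition}

We need two lemmas. Every element of $\U$ is bounded by $\pi$, and $|w[q]|,|\partial_\theta w[q]|\le1$. So with $K=2\pi$, the mean-field drift $b=u_1+u_2w[q]$ satisfies
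\[
|b|\le K,\qquad|b(t,x)-b(t,y)|\le K|x-y|^{1-1/p}.
\]
The density $q(t)$ is the law on $S^1$ of the solution of $dX=b(t,X)\,dt+\sqrt{2D}\,dW$ with $X(0)\sim q_0$. By Carath\'eodory's theorem, $\dot y=b(t,y)$ has at least one solution through each point.

\begin{lemma}\label{funnel}
Let $y$ solve $\dot y=b(t,y)$ on $[s,t]$, and put
\[
e_0=|X(s)-y(s)|+\sqrt{2D}\sup_{[s,t]}|W-W(s)|.
\]
Then $\sup_{[s,t]}|X-y|\le\big(e_0^{1/p}+K(t-s)\big)^p$.
\end{lemma}

\begin{proof}
The supremum $e$ satisfies $e\le e_0+K(t-s)e^{1-1/p}$. If $e>e_0$, divide by $e^{1-1/p}$.
\end{proof}

\begin{lemma}\label{sup}
Both $q$ and $q^{N;1}$ are bounded by $C(\|q_0\|_{L^\infty}+1/D)$ on $[0,T]\times S^1$.
\end{lemma}

\begin{proof}
Each of them is a probability density $f\in C([0,T];L^2)$ solving $\partial_tf=D\partial_\theta^2f-\partial_\theta j$ with $|j|\le Kf$. For $q^{N;1}$ this follows by integrating out $\theta_2,\dots,\theta_N$. Let $G_t$ be the kernel of $e^{tD\partial_\theta^2}$. Since $\|\partial_\theta G_t\|_{L^2}\le C(Dt)^{-3/4}$, Duhamel's formula shows that $\|f\|_\infty=\sup_{t\le T}\|f(t)\|_{L^\infty}$ is finite. Since $\|\partial_\theta G_t\|_{L^1}\le C(Dt)^{-1/2}$, it also gives
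\[
\|f(t)\|_{L^\infty}\le\|G_h*f(t-h)\|_{L^\infty}+C\sqrt{h/D}\,\|f\|_\infty.
\]
Take $h=\min\{t,cD\}$, with $c$ so small that the last term is at most $\frac12\|f\|_\infty$. The first term is at most $\|q_0\|_{L^\infty}$ if $h=t$, and at most $C(1+1/D)$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
On $C([0,T];\mathbb{R}^N)$ with its filtration $(\F_t)$, let $P$ be the law of \eqref{sde} and $Q$ the law of $N$ independent copies of $X$. Let $H(t)$ be the relative entropy of $P$ with respect to $Q$ on $\F_t$, without the factor $1/N$. Put $\Delta_t=\int e^{\ii\theta}\,d(\mu_t^N-q(t))$. The drifts under $P$ and $Q$ differ by $u_2w[\mu^N-q]$, which is bounded by $\pi|\Delta_t|$. By Girsanov's theorem, $P$ and $Q$ are equivalent and
\begin{equation}\label{girs}
H(t)\le\frac{\pi^2N}{4D}\int_0^t\E_P|\Delta_s|^2\,ds<\infty.
\end{equation}

Fix $t$ and $\lambda\ge1$. For $k\ge0$ set
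\[
t_k=(t-k/\lambda)_+,\qquad Z_{i,k}=\E_Q\big[e^{\ii\theta_i(t)}\,\big|\,\F_{t_k}\big],\qquad Y_{i,k}=Z_{i,k}-Z_{i,k+1}.
\]
The variable $Z_{i,k}$ is a function of $\theta_i(t_k)$ alone, and
\begin{equation}\label{split}
\Delta_t=\frac1N\sum_i\Big(\E_Q\big[e^{\ii\theta_i(t)}\,\big|\,\F_0\big]-\E_Qe^{\ii\theta_i(t)}\Big)+\sum_{k:\,t_k>0}\frac1N\sum_iY_{i,k}.
\end{equation}
Since $P=Q$ on $\F_0$, the first term has $L^2(P)$ norm at most $N^{-1/2}$.

Now work under $Q$ conditioned on $\F_{t_{k+1}}$. The variables $Y_{1,k},\dots,Y_{N,k}$ are then independent and centered. Let $y$ solve $\dot y=b(\cdot,y)$ with $y(t_{k+1})=\theta_i(t_{k+1})$. By Lemma \ref{funnel}, the sub-Gaussian norm (see the appendix) of $e^{\ii\theta_i(t)}-e^{\ii y(t)}$ is at most $C\ell_k$, where
\[
\ell_k=\Big(\frac{k+1}\lambda\Big)^p+\Big(\frac{D(k+1)}\lambda\Big)^{1/2}.
\]
Conditional expectations do not increase this norm, and $e^{\ii y(t)}$ is a constant. Hence $\|Y_{i,k}\|_{\psi_2}\le C\ell_k$. Applying Lemma \ref{subg} and removing the conditioning, we get
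\[
\E_Q\exp\Big(\frac{|\sum_iY_{i,k}|^2}{CN\ell_k^2}\Big)\le2.
\]
This sum is $\F_{t_k}$-measurable. So Lemma \ref{dv} only involves the entropy at the earlier time $t_k$:
\begin{equation}\label{piece}
\E_P\Big|\frac1N\sum_iY_{i,k}\Big|^2\le\frac{C\ell_k^2}N\big(1+H(t_k)\big).
\end{equation}

Let $\Theta=\sup_{s\le T}e^{-\lambda s}(1+H(s))$. If $t_k>0$, then $1+H(t_k)\le\Theta e^{\lambda t}e^{-k}$. By \eqref{split}, \eqref{piece} and Minkowski's inequality,
\[
N\,\E_P|\Delta_t|^2\le C+C\Theta e^{\lambda t}\Big(\sum_{k\ge0}\ell_ke^{-k/2}\Big)^2
\le C+C\Big(\lambda^{-2p}+\frac D\lambda\Big)\Theta e^{\lambda t}.
\]
We insert this in \eqref{girs} and use $te^{-\lambda t}\le1$ to find
\[
\Theta\le1+\frac CD+C\Big(\frac1{D\lambda^{2p+1}}+\frac1{\lambda^2}\Big)\Theta.
\]
If $\lambda$ is a large multiple of $1+D^{-1/(2p+1)}$, the last term is at most $\Theta/2$. Therefore $H(t)\le C(1+1/D)e^{\lambda t}$.

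Since $P$ is exchangeable and $Q$ is a product, the relative entropy of $q^{N;1}(t)$ with respect to $q(t)$ is at most $H(t)/N$. Pinsker's inequality gives the first estimate. The second follows from Lemma \ref{sup} and the inequalities
\[
\|f-g\|_{L^2}^2\le\|\sqrt f+\sqrt g\|_{L^\infty}^2\|\sqrt f-\sqrt g\|_{L^2}^2,\qquad
\|\sqrt f-\sqrt g\|_{L^2}^2\le\int f\log\frac fg,
\]
which hold for probability densities $f,g$.
\end{proof}

\section{Amplification of Fluctuations by Control Functions}

In this section $\cos\alpha\ne0$ and $D=D_N$ satisfies $D(\log N)^3\to0$. Here and in the constructions below, statements are meant for large $N$.

Replacing $(\alpha,u_2)$ by $(\alpha+\pi,-u_2)$ if necessary, we assume $c_\alpha:=\frac12\cos\alpha>0$. After a rotation, $q_0(0)>1/16$. Let $\zeta$ be a centered Gaussian variable whose variance is that of $\sin(\theta_1^0-\alpha)$. This variance is positive. Put $\omega=1/(30p)$ and fix $\rho>0$ so small that
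\begin{equation}\label{rho}
\begin{gathered}
18\rho\le c_\alpha,\qquad\rho^{1/p}\le\omega T/4,\qquad q_0\ge1/16\ \text{ on }[-7\rho,7\rho],\\
\PP(\zeta>3\sqrt\rho)-225\rho>0.45.
\end{gathered}
\end{equation}

Our controls are built from finitely many disjoint \emph{cells} $[c-L,c+L]\subset[-7\rho,7\rho]$. Each cell has a deterministic piecewise $C^1$ \emph{radius} $R(t)\le L/2$, bounded away from zero. The radius may jump, and $\dot R$ denotes its derivative between jumps. We call $[c-R,c+R]$ the \emph{core}. At each time a cell is declared either \emph{open} or \emph{closed}. With $x=\theta-c$, define on the cell
\[
v=\begin{cases}\dot R\,\dfrac xR,&|x|\le R,\\[2mm]\dot R\,\operatorname{sgn}(x)\dfrac{L-|x|}{L-R},&R\le|x|\le L,\end{cases}
\qquad\qquad
u_2=\begin{cases}\omega(L-|x|)&\text{if it is open},\\0&\text{if it is closed}.\end{cases}
\]
Outside the cells $v=u_2=0$. We require that
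\begin{equation}\label{rules}
\Big|\frac d{dt}R^{1/p}\Big|\le\omega,\qquad\sum_{\text{cells}}\int_0^T|\dot R|\,dt\le5\rho,\qquad\text{at most three radii move at any time}.
\end{equation}
When we say that a radius \emph{moves} from one value to another, $R^{1/p}$ is affine in time.

On a cell $|v|\le|\dot R|$, and the $W^{1,p}$ norm of $v$ is at most $5|\dot R|R^{1/p-1}\le5p\omega$. Hence $\|v(t)\|_{W^{1,p}}\le1/2$. Also $\|u_2(t)\|_{W^{1,p}}\le2\omega$. Introduce the independent \emph{reference particles}
\[
d\bar\theta_i=v(t,\bar\theta_i)\,dt+\sqrt{2D}\,dW_i,\qquad\bar\theta_i(0)=\theta_i^0.
\]
Let $q$ be their density, and put $u_1=v-u_2w[q]$. Then $u\in\U^2$ and $q=q[u]$. The system \eqref{sde} becomes
\begin{equation}\label{sde2}
d\theta_i=(v+u_2F)(t,\theta_i)\,dt+\sqrt{2D}\,dW_i,\qquad F=w[\mu^N-q].
\end{equation}
For each $N$ its coefficients are Lipschitz, so it can be solved pathwise for all initial values. Note that $|u_2F|\le1$ and $|\partial_\theta(u_2F)|\le1$.

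Let $O_i=\sqrt{2D}\sup_{s,t\le T}|W_i(t)-W_i(s)|$ and $A=\{\max_iO_i\le D^{1/3}\}$. Then
\begin{equation}\label{A}
\PP(A^c)\le4N\exp\big(-D^{-1/3}/(16T)\big)=o(D).
\end{equation}
The first lemma says that the displacements $\xi_i=\theta_i-\bar\theta_i$ are likely to share one random sign. Below, inequalities for $F$ are always meant for all $|\theta|\le9\rho$.

\begin{lemma}\label{sign}
There are events $E^+,E^-\subset A$, not depending on $\theta_1^0$, with $\PP(E^\pm)\ge0.45$ and the following property. On $E^\pm$, for every value of $\theta_1^0$ and all $t\le T$,
\begin{equation}\label{force}
\pm\xi_i(t)\ge0\ \text{ for all }i,\qquad\pm F(t,\cdot)\ge\sqrt{\frac\rho N}+\frac{c_\alpha}N\sum_j|\xi_j(t)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\mu^N$ be the empirical measure of the reference particles and $S=w[\bar\mu^N-q]$. Put
\[
\Xi_t=\frac1N\sum_{j\ge2}\big(e^{\ii\bar\theta_j(t)}-\E e^{\ii\bar\theta_j(t)}\big),\qquad
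\tilde S(t,\theta)=\operatorname{Im}\big(\Xi_te^{-\ii(\theta+\alpha)}\big),
\]
so that $|S-\tilde S|\le2/N$. It\^o's formula, independence, Doob's inequality and \eqref{rules} give
\[
\Big\|\sup_{t\le T}|\Xi_t-\Xi_0|\Big\|_{L^2(\PP)}\le\frac{5\rho+DT+2\sqrt{2DT}}{\sqrt N}\le\frac{6\rho}{\sqrt N}.
\]
Also $\|\Xi_0\|_{L^2(\PP)}\le N^{-1/2}$. So the supremum of $|\tilde S(t,\theta)-\tilde S(0,0)|$ over $t\le T$ and $|\theta|\le9\rho$ has $L^2(\PP)$ norm at most $15\rho/\sqrt N$. Let $E^\pm$ be the part of $A$ on which this supremum is at most $\sqrt{\rho/N}$ and $\pm\tilde S(0,0)\ge3\sqrt{\rho/N}$. The variable $\sqrt N\tilde S(0,0)$ converges in law to $\zeta$. Thus \eqref{rho} and Chebyshev's inequality give $\PP(E^\pm)\ge0.45$. On $E^\pm$ we have $\pm S\ge\sqrt{\rho/N}$ for $|\theta|\le9\rho$.

All drifts vanish outside the cells. So on $A$, a particle with $|\theta_i^0|>8\rho$ never meets a cell and has $\xi_i=0$. For the other particles, $\theta_i$ and $\bar\theta_i$ stay in $[-9\rho,9\rho]$. By the mean value theorem and \eqref{rho}, for $|\theta|\le9\rho$,
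\begin{equation}\label{coop}
F(t,\theta)=S(t,\theta)+\frac1N\sum_jk_j(t,\theta)\,\xi_j(t),\qquad c_\alpha\le k_j\le1.
\end{equation}
Moreover $\dot\xi_i=d_i\xi_i+(u_2F)(t,\theta_i)$ and $\xi_i(0)=0$, where $d_i$ is a difference quotient of $v$. Since $u_2\ge0$, Lemma \ref{kamke} gives $\pm\xi_i\ge0$ on $E^\pm$. Now \eqref{coop} gives the bound on $F$.
\end{proof}

While $\bar\theta_i$ is in a core and the radius is continuous,
\begin{equation}\label{frame}
d\,\frac{\bar\theta_i-c}R=\frac{\sqrt{2D}}R\,dW_i.
\end{equation}
Let $I$ be a time interval, starting at $t_0$, on which $R$ is continuous. We call particle $i$ \emph{good} for the cell on $I$ if
\begin{equation}\label{good}
|\bar\theta_i(t_0)-c|\le\frac{R(t_0)}2\qquad\text{and}\qquad\sup_{t\in I}\Big|\int_{t_0}^t\frac{\sqrt{2D}}R\,dW_i\Big|\le\frac14.
\end{equation}
By Doob's inequality, the second condition fails with probability at most $32D\int_IR^{-2}\,dt$.

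\begin{lemma}\label{step}
On $E^\pm$, let $i$ be good for a cell on $I$. Then $\eta_i=\min\{|\xi_i|/R,1/4\}$ is nondecreasing on $I$. Suppose in addition that on a subinterval of length $\tau$ the cell is open, $R=\sigma$ and $\pm F\ge a$. Then, from the end of this subinterval on,
\[
\eta_i\ge\min\Big\{\frac{\omega L\tau}{2\sigma}\,a,\ \frac14\Big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{frame} and \eqref{good}, $|\bar\theta_i-c|\le3R/4$ on $I$. Whenever $\eta_i<1/4$, both $\bar\theta_i$ and $\theta_i$ are therefore in the core. At such times $\dot\xi_i=(\dot R/R)\xi_i+u_2F$, so $\dot\eta_i=\pm u_2F/R\ge0$. Almost everywhere else $\dot\eta_i=0$. Finally, $u_2\ge\omega L/2$ on the core of an open cell.
\end{proof}

\section{Proof of the Main Result}

Let $0<D\le c_*D_*(N)$, with $c_*$ to be chosen. We use three cells with $L=2\rho$ and centers $0,\pm5\rho$. The outer cells are always open. The middle cell opens at time $t_*=3T/4$. Set
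\[
n=\lceil\log_2N\rceil,\quad\tau=\frac T{8(n+1)},\quad r=\frac{(\omega\tau)^p}8,\quad
\gamma=\frac{c_\alpha\rho}{64},\quad\sigma=\frac{\gamma\omega\rho\,r\tau}2.
\]
The radii are constant except as follows.
\begin{itemize}
\item On $[0,T/4]$ all three radii move from $\rho$ to $r$.
\item For $k=1,\dots,n$ let $s_k=T/4+2(k-1)\tau$. The $k$-th \emph{cycle} takes place on $I_k=[s_k,s_k+4\tau)$, in the cell with center $c_k=(-1)^k5\rho$. The radius is reset to $8r$ at time $s_k$. In four phases of length $\tau$, it then moves to $\sigma$, stays at $\sigma$, moves to $r$, and stays at $r$.
\item The last cycle ends at $T/2$. On $[T/2,t_*]$ the radius of its cell moves from $r$ to $\rho$, and we extend $I_n$ to $[s_n,T]$.
\end{itemize}
The fourth phase of each cycle coincides with the second phase of the next one. The rules \eqref{rules} hold, because $nr\to0$ for $p>1$. Since $\tau\ge T/(16\log N)$, we can choose $c_*=c_*(p,\alpha,\rho)$ so that
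\begin{equation}\label{small}
D\le\frac{\sigma^2}{512\,\tau}=\frac1{512}\Big(\frac{\gamma\rho\,\omega^{p+1}}{16}\Big)^2\tau^{2p+1}.
\end{equation}
In particular $D/r^2\to0$ and $D(\log N)^3\to0$. Let $u^N$ be the resulting control and $z_N=q^{N;1}[u^N]$.

\begin{lemma}\label{macro}
There are events $\hat E^\pm\subset E^\pm$, not depending on $\theta_1^0$, with $\PP(\hat E^\pm)\ge0.4$, on which $\pm F\ge a:=\gamma\rho/4$ for all $t\in[t_*,T]$.
\end{lemma}

\begin{proof}
We first count good particles. If $R$ is continuous and nonincreasing on $[s,t]$, integration by parts gives
\begin{equation}\label{ibp}
\Big|\int_s^t\frac{\sqrt{2D}}R\,dW_i\Big|\le\frac{O_i}{R(t)}.
\end{equation}
Suppose $|\theta_i^0-c_k|\le\rho/2$ and $O_i\le r/4$. We claim that $|\bar\theta_i-c_k|\le4r$ at the start of every cycle of this cell. For the first one this follows from \eqref{frame} and \eqref{ibp}. If it holds at the start of a cycle, the same formulas give $|\bar\theta_i-c_k|\le3r/4$ when the radius first reaches $r$. During the rest of the cycle, the drift moves the particle by at most $2r$ and the noise by at most $r/4$. This proves the claim, which is the first condition in \eqref{good}.

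By \eqref{small}, the second condition in \eqref{good} fails on $I_k$ with probability at most
\[
32D\big(4\tau\sigma^{-2}+Tr^{-2}\big)\le\tfrac14+o(1).
\]
Also $\PP(O_i>r/4)\to0$. So each particle is good for cycle $k$ with probability at least $\rho/32$, independently of the others. By Hoeffding's inequality, with probability at least $1-ne^{-cN}$ every cycle has at least $\rho N/64$ good particles with $i\ge2$. Let $\hat E^\pm$ be the intersection of this event with $E^\pm$.

Put $a_k=\min\{2^k\sqrt{\rho/N},\gamma r/4\}$. We show by induction that, on $\hat E^\pm$, we have $\pm F\ge a_{k-1}$ during the second phase of cycle $k$. For $k=1$ this follows from \eqref{force}. If it holds for $k$, Lemma \ref{step} shows that after this phase every good particle of cycle $k$ has
\[
\eta_i\ge\min\Big\{\frac{2a_{k-1}}{\gamma r},\frac14\Big\}=\frac{a_k}{\gamma r}.
\]
In the fourth phase $R=r$, so $|\xi_i|\ge a_k/\gamma$ for these particles. Then \eqref{force} gives $\pm F\ge a_k$, which completes the induction.

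Since $2^n\ge N$, we have $a_n=\gamma r/4$. So the good particles of the last cycle reach $\eta_i=1/4$ and keep this value until time $T$. On $[t_*,T]$ their radius is $\rho$, and \eqref{force} gives $\pm F\ge\gamma\rho/4$.
\end{proof}

This random force splits the marginal in the middle cell at a positive speed. Let $m=\int_{-\rho}^\rho q_0\,d\theta$.

\begin{lemma}\label{probe}
Uniformly in the indicated times,
\begin{equation}\label{atom}
\int_{-r}^rz_N(t)\ge m-o(1)\ \text{ on }[T/4,t_*],\qquad\int_{-r}^rq[u^N](t)\ge m-o(1)\ \text{ on }[T/4,T].
\end{equation}
Moreover, there is $h_0\in(0,T/4]$ such that, for every fixed $h\in(0,h_0]$,
\begin{equation}\label{spread}
\int_Jz_N(t)\le0.7\,m+o(1),
\end{equation}
uniformly over $t\in[t_*+h/2,t_*+h]$ and intervals $J\subset[-h_0,h_0]$ of length at most $\omega\rho ah/2$.
\end{lemma}

\begin{proof}
Let $B=\{|\theta_1^0|<\rho\}$. We have $O_1/r\to0$ in probability. By \eqref{frame} and \eqref{ibp}, on $B$ the particle $\bar\theta_1$ stays in the middle core, except on an event of probability $o(1)$. It then agrees with $\theta_1$ until the cell opens. This gives \eqref{atom}.

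Choose $h_0\le\min\{\rho,T\}/4$ with $\PP(\rho\le|\theta_1^0|\le\rho+3h_0)\le m/10$. Before $t_*$, the drift in $[-3\rho,3\rho]$ moves a particle by at most $\rho$ in total. After $t_*$, the drift is bounded by $1$. So on $A$, the event $\theta_1(t)\in J$ forces $|\theta_1^0|\le\rho+3h_0$. Hence $B^c$ contributes at most $m/10+o(1)$ to \eqref{spread}.

On $B\cap\hat E^\pm$, except on an event of probability $o(1)$, the particle $\theta_1$ is in $[-r,r]$ at time $t_*$ and stays in $[-\rho,\rho]$ until $t_*+h$. There $\pm u_2F\ge\omega\rho a$, so $\pm\theta_1(t)>\omega\rho ah/3$. The interval $J$ misses one of these two half-lines. By independence, $\PP(B\cap\hat E^\pm)\ge0.4\,m$. Hence $B$ contributes at most $0.6\,m+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) If $C_*$ is large and $D\ge C_*D_*(N)$, the rate in Proposition \ref{upper} satisfies $\lambda T\le CT+\frac14\log N$. The prefactors are bounded by a power of $\log N$, so the first estimate follows. For fixed $u$, the quantity $\sqrt{\mathcal{J}(f,u)}$ is a Hilbert norm of $(f-z,f(T)-z(T),u)$. The triangle inequality gives the second estimate.

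(ii) Take $h=h_0$, and an interval $J$ as in Lemma \ref{probe} centered at $0$. Let $\varphi_1\ge0$ be smooth, with integral $1$ and support in $[t_*+h_0/2,t_*+h_0]$. Let $0\le\varphi_2\le1$ be smooth, supported in $J$ and equal to $1$ near $0$. By \eqref{atom} and \eqref{spread}, the function $\varphi=\varphi_1(t)\varphi_2(\theta)/(0.3\,m)$ satisfies \eqref{weakfail}.

The control $u^N$ tracks $z_N$ exactly. So $V_N(D_N,z_N)$ is at most its control cost, which is bounded on $\U^2$.

Suppose that $V(D_N,z_N)$ does not tend to infinity. Along a subsequence there are then $\tilde u^N\in\U^2$ such that $\tilde q=q[\tilde u^N]$ satisfies $\int_0^T\|\tilde q-z_N\|_{L^2}^2\,dt\le C_1$. Fix a small $h>0$. There is $t'\in[t_*-h,t_*]$ with $\|\tilde q(t')-z_N(t')\|_{L^2}^2\le C_1/h$. By \eqref{atom},
\[
\int_{-r}^r\tilde q(t')\ge m-o(1)-\sqrt{2rC_1/h}=m-o(1).
\]
Let $y$ be an integral curve of the drift of $\tilde q$ with $y(t')=0$, and put $\ell=(3Kh)^p$. By Lemma \ref{funnel}, $\tilde q(t)$ gives mass at least $m-o(1)$ to $J_t=[y(t)-\ell,y(t)+\ell]$ for all $t\in[t',t_*+h]$. We have $|y(t)|\le2Kh$ and $p>1$. So for small $h$, \eqref{spread} applies to $J_t$. By the Cauchy--Schwarz inequality, for large $N$,
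\[
C_1\ge\int_{t_*+h/2}^{t_*+h}\frac1{2\ell}\Big(\int_{J_t}(\tilde q-z_N)\,d\theta\Big)^2dt\ge\frac{m^2h^{1-p}}{64(3K)^p}.
\]
This is false for small $h$.
\end{proof}

\begin{rem}\label{best}
Let $\cos\alpha\ne0$ and $\Lambda(D)=\sup_N\sup_{u\in\U^2}\sqrt N\,\|q^{N;1}[u]-q[u]\|_{L^\infty(0,T;L^1)}$. For small $D$,
\[
cTD^{-1/(2p+1)}\le\log\Lambda(D)\le CTD^{-1/(2p+1)}.
\]
The upper bound is Proposition \ref{upper}. For the lower bound, note that \eqref{weakfail} holds for every sequence $D_N\le c_*D_*(N)$ with the same $\varphi$. So for large $N$ the worst $L^1$ error is bounded below, uniformly in $D\le c_*D_*(N)$. It remains to take $N=\lfloor\exp(T(c_*/D)^{1/(2p+1)})\rfloor$.
\end{rem}

\section{Optimal Control Problem with a Fixed Target}

This section proves Theorem \ref{fixed}. The clusters of Section 4 have unbounded $L^2$ norm, so a fixed target would make them too expensive. We replace them by light clusters, each used once. The marginal is then controlled by applying the order-preserving property to the initial phase of one particle.

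\begin{proof}[Proof of Theorem \ref{fixed}]
For a small $\delta>0$ put
\[
\Gamma=\frac1{8\delta},\qquad h=\delta^{(p+1)/(2p)},\qquad t_*=T-h,\qquad q_0=\frac1{4\pi}+g.
\]
Here $g\ge0$ is smooth and supported in $[-\delta,\delta]$, with $\int g=1/2$ and $\|g\|_{L^2}^2\le1.01\,\Gamma$. As $\delta\to0$, we have $h\Gamma\to\infty$ and $h=o(\delta^{1/p})$. The variance of $\zeta$ is at least $1/4$, so $\rho$ in \eqref{rho} can be chosen independently of $\delta$. Constants $C$ below depend neither on $\delta$ nor on $N$, and we let $N\to\infty$ with $\delta$ fixed.

\medskip
\emph{Step 1: the controls.} Fix $\nu>1$ with $\nu(4p+9)<4p+10$. Let $\tau_k=\tau_1k^{-\nu}$, where $\sum_{k\ge1}\tau_k\le\min\{\rho,T/6\}$. For a constant $0<\varepsilon\le\omega^p$ to be chosen, set
\[
r_k=(\omega\tau_k)^p,\qquad\ell_k=\varepsilon\tau_k^{p+3},\qquad\sigma_k=\varepsilon^2\tau_k^{2p+5}.
\]
Choose intervals $[c_k-2\tau_k,c_k+2\tau_k]\subset[3\rho,7\rho]$ with disjoint interiors. For $k\le n=\lceil\log_2N\rceil$, cell $k$ has center $c_k$, half-width $L=\tau_k$ and initial radius $\ell_k$.

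Starting at time $0$, we operate the cells one after another, in the order $k=n,n-1,\dots,1$. In three phases of length $\tau_k$, the radius $R_k$ moves to $\sigma_k$, stays there, and moves to $r_k$. It then remains $r_k$ until time $T$. The cell is open only in its second phase. All these steps end by time $T/2$. We add a middle cell $[-2\rho,2\rho]$ with constant radius, which opens at time $t_*$. The rules \eqref{rules} hold, and the choice of $\nu$ gives
\begin{equation}\label{small2}
D\,\tau_n^{-(4p+9)}\to0,\qquad D^{1/3}\le\ell_n.
\end{equation}

We have $\int_0^TR_k^{-2}\,dt\le3\tau_k\sigma_k^{-2}+T\ell_k^{-2}\le C\tau_n^{-(4p+9)}$. So a particle is good for cell $k$ on $[0,T]$ with probability at least $\ell_k/32$. By Hoeffding's inequality, with probability $1-o(1)$ each cell $k$ has at least $N\ell_k/64$ good particles with $i\ge2$. Let $\hat E^\pm$ be the intersection of this event with $E^\pm$. Then $\PP(\hat E^\pm)\ge0.4$, and $\hat E^\pm$ does not depend on $\theta_1^0$.

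On $\hat E^\pm$, let $\eta^{(k)}$ be the least value of $\eta_i$ among these good particles at the end of the third phase of cell $k$. From then on, \eqref{force} gives $\pm F\ge c_\alpha\ell_kr_k\eta^{(k)}/64$. Lemma \ref{step} yields $\eta^{(n)}\ge N^{-1/2}$ and
\[
\eta^{(k-1)}\ge\min\Big\{\frac{c_\alpha\omega^{p+1}}{128\,\varepsilon}\Big(\frac{\tau_k}{\tau_{k-1}}\Big)^{2p+3}\eta^{(k)},\ \frac14\Big\}.
\]
Since $\tau_k/\tau_{k-1}\ge2^{-\nu}$, we can fix $\varepsilon$ so that the factor in front of $\eta^{(k)}$ is at least $2$. Then $\eta^{(1)}=1/4$. So on $\hat E^\pm$, for every value of $\theta_1^0$,
\begin{equation}\label{macro2}
\pm F\ge a:=c_\alpha\ell_1r_1/256\qquad\text{for }t\in[T/2,T].
\end{equation}
The constant $a$ is independent of $N$ and $\delta$.

\medskip
\emph{Step 2: a bound on the marginal.} Fix $\theta_2^0,\dots,\theta_N^0$ and Brownian paths in $A$. Let $X_t(x)$ be the value of $\theta_1(t)$ when $\theta_1^0=x$. For $|x|>8\rho$ this map is a translation. On $[-8\rho,8\rho]$ it is Lipschitz. For $x<x'$ in this interval, let $\psi_i=\theta_i'-\theta_i$ be the difference of the two solutions of \eqref{sde2}. As in \eqref{coop},
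\[
\dot\psi_i=d_i\psi_i+\frac{u_2(t,\theta_i')}N\sum_jk_{ij}\psi_j,\qquad k_{ij}\ge0,
\]
where $d_i$ is the difference quotient of $v+u_2F$ between $\theta_i$ and $\theta_i'$, and $F$ belongs to the first solution. Lemma \ref{kamke} gives $\psi_i\ge0$ for all $i$. Therefore
\begin{equation}\label{jac}
X_t(x')-X_t(x)\ge(x'-x)\exp\int_0^td_1\,ds.
\end{equation}

The gaps between cells are free of drift and longer than $D^{1/3}$, so a trajectory meets at most one cell. We bound the negative contributions to $\int d_1\,ds$ as $x'\downarrow x$. The term $u_2F$ contributes at most $T$. The part of cell $k$ outside the core contributes at most $\int|\dot R_k|/(\tau_k-R_k)\,ds\le2$. The core contributes only while it contracts, and then at most $\log(\ell_k/\sigma_k)$.

Until the contraction ends, cell $k$ is closed and its drift moves a particle by at most $\ell_k$. By \eqref{small2}, the contracting core is therefore met only if $|x-c_k|\le3\ell_k$. Thus, almost everywhere on $[-8\rho,8\rho]$,
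\[
X_t'(x)\ge e^{-T-2}\sigma_k/\ell_k\ \text{ if }|x-c_k|\le3\ell_k\text{ for some }k,\qquad X_t'(x)\ge e^{-T-2}\ \text{ otherwise}.
\]

Write $q^{N;1}=f_0+f_1+f_2$, where $f_0$ is the contribution of $A^c$ and
\[
f_1(t)=\E\big[1_A\,(X_t)_\#\tfrac1{4\pi}\big],\qquad f_2(t)=\E\big[1_A\,(X_t)_\#g\big].
\]
Lemma \ref{sup} and \eqref{A} give $\|f_0(t)\|_{L^2}^2\le\|q^{N;1}(t)\|_{L^\infty}\PP(A^c)\to0$, uniformly in $t$. For an increasing bi-Lipschitz map $X$ we have $\|X_\#f\|_{L^2}^2=\int f^2/X'$. Hence
\begin{equation}\label{f1}
\|f_1(t)\|_{L^2}^2\le C\Big(1+\sum_k\frac{\ell_k^2}{\sigma_k}\Big)=C\Big(1+\sum_k\tau_k\Big)\le C.
\end{equation}

\medskip
\emph{Step 3: the microscopic value.} For $|x|\le\delta$ and $t\le t_*$ we have $X_t(x)=x+\sqrt{2D}\,W_1(t)$ on $A$. So $f_2(t)\to g$ in $L^2$, uniformly for $t\le t_*$.

For $t>t_*$ these trajectories stay in $[-\rho,\rho]$, and \eqref{jac} gives $\|(X_t)_\#g\|_{L^2}^2\le e^h\|g\|_{L^2}^2\le2\Gamma$. Suppose that $t\ge t_*+2\delta/(\omega\rho a)$. By \eqref{macro2}, on $\hat E^\pm$ the density $(X_t)_\#g$ is supported in $\{\pm\theta>0\}$. The contributions of the two events to $f_2$ are therefore orthogonal. With $P_\pm=\PP(\hat E^\pm)\ge0.4$, we obtain for small $\delta$
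\[
\|f_2(t)\|_{L^2}^2\le\Big(\sqrt{P_+^2+P_-^2}+1-P_+-P_-\Big)^2e^h\|g\|_{L^2}^2
\le(0.4\sqrt2+0.2)^2\,1.01\,e^h\,\Gamma\le0.6\,\Gamma.
\]
We combine this with \eqref{f1}, $\alpha_t\le\delta$ and $\delta\Gamma=1/8$. For small $\delta$,
\begin{equation}\label{VN}
\limsup_{N\to\infty}V_N(D_N,z)\le C+\frac{\alpha_r}2\,h\big(\sqrt{0.6\,\Gamma}+C\big)^2\le0.7\,\frac{\alpha_r}2\,h\Gamma.
\end{equation}

\medskip
\emph{Step 4: the mean-field value.} Let $\tilde q=q[\tilde u]$ with any $\tilde u\in\U^2$. We claim that $\int_0^T\|\tilde q-z\|_{L^2}^2\,dt\ge0.9\,h\Gamma$. We may assume that this integral is at most $h\Gamma$. Then there is $t'\in[t_*-10^4h,t_*]$ with $\|\tilde q(t')-q_0\|_{L^2}^2\le10^{-4}\Gamma$, and so
\[
\int_{-\delta}^\delta\tilde q(t')\ge\tfrac12-10^{-2}\sqrt{2\delta\Gamma}=0.495.
\]
Apply Lemma \ref{funnel} with $y(t')=0$, and recall that $h=o(\delta^{1/p})$. For small $\delta$ and then large $N$, uniformly in $\tilde u$, each $\tilde q(t)$ with $t\in(t_*,T]$ gives mass at least $0.49$ to an interval of length $2.02\,\delta$. Hence
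\[
\|\tilde q(t)-z(t)\|_{L^2}^2=\|\tilde q(t)\|_{L^2}^2-\frac1{2\pi}\ge\frac{0.49^2}{2.02\,\delta}-\frac1{2\pi}\ge0.9\,\Gamma.
\]
This proves the claim. Thus $\liminf_NV(D_N,z)\ge0.9\,\frac{\alpha_r}2\,h\Gamma$, and comparison with \eqref{VN} finishes the proof.
\end{proof}

\appendix
\section{Appendix}

We collect three standard facts. The sub-Gaussian norm of a random variable is
\[
\|Y\|_{\psi_2}=\inf\{\ell>0:\ \E\exp(|Y|^2/\ell^2)\le2\}.
\]

\begin{lemma}[Proposition 2.6.1 in \cite{Ve}]\label{subg}
If $Y_1,\dots,Y_N$ are independent and centered, then $\|\sum_iY_i\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$ with an absolute constant $C$.
\end{lemma}

The complex case follows by separating real and imaginary parts.

\begin{lemma}[Entropy inequality, cf.\ Lemma 1 in \cite{JW}]\label{dv}
For probability measures $P\ll Q$ and a bounded measurable function $\Phi$,
\[
\E_P\Phi\le\E_P\log\frac{dP}{dQ}+\log\E_Qe^\Phi.
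\]
\end{lemma}

\begin{lemma}[Cooperative systems, cf.\ Chapter 3 in \cite{Sm}]\label{kamke}
Let $\dot\psi=\mathsf{B}(t)\psi+f(t)$ in $\mathbb{R}^N$, with bounded measurable $\mathsf{B}$ and $f$. If $\psi(0)$, $f$ and the off-diagonal part of $\mathsf{B}$ have nonnegative entries, then so does $\psi(t)$ for all $t\ge0$.
\end{lemma}

Indeed, for large $\lambda$ the function $e^{\lambda t}\psi$ solves a system with nonnegative coefficients, whose Picard iterates are nonnegative.

\end{document}
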